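# On the Optimal KL Error of Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the Kullback-Leibler (KL) error of the deterministic flow matching sampler depends on the training loss. Suppose the $L_2$ loss is at most $\epsilon^2$ and the divergence of the velocity error has smoothness $s>0$. Then both directions of KL are at most $A_1\epsilon^{2s/(s+1)}+O(\epsilon^2\log^{3/2}(1/\epsilon))$. Earlier KL bounds of this kind are at best linear in $\epsilon$. Our bound involves no Lipschitz constant of either velocity and no Grönwall factor. The exponent is optimal for every $s$, and we find the optimal leading constant for every integer $s$. For analytic errors, the optimal order is $\epsilon^2\log^2(1/\epsilon)$. As an application, a constrained minimizer of the empirical flow matching loss is nearly minimax optimal in KL, for every Hölder index and every dimension.

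**Keywords:** Flow Matching, Probability Flow ODE, KL Divergence, Stein Operator, Sharp Constants, Minimax Rates

## 1 Introduction

We prove matching upper and lower bounds on the KL error of flow matching in terms of its $L_2$ loss. We then use the same analysis to reach the minimax rate of smooth density estimation, up to logarithms. Flow matching [1, 2, 3] fits a velocity field by least squares and samples by solving an ordinary differential equation (ODE). For stochastic samplers, Girsanov's theorem turns a loss $\epsilon^2$ into a KL error of order $\epsilon^2$. That argument is unavailable for an ODE.

Su, Hu, Pi and Liu [4, Theorem 3.1] prove $\mathrm{KL}(p_1\|q_1)\le A_1\epsilon+A_2\epsilon^2$ for the data law $p_1$ and the generated law $q_1$. Their constants are exponential in the regularity parameters, and their bounded-score assumption excludes a Gaussian source. Huang, Li and Huang [5] treat a Gaussian source and fields with bounded Jacobians and $s$-Hölder divergences. They obtain the sharp order $\epsilon^{2s/(s+1)}$ for $0<s\le1$. Both results stop at the linear rate, so a full factor of $\epsilon$ separates them from the stochastic case.

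We show how much of this gap smoothness closes. We follow the likelihood ratio along the learned trajectories and never differentiate it in space. The score of the generated law, and the exponential cost of controlling it, therefore never appear.

**Contributions.** We make three contributions.

- **KL Error Bounds at Every Smoothness.** Theorem 3.1 gives the order $\epsilon^{2s/(s+1)}$ for all $s>0$, with polynomial constants and no Jacobian bound. For integer $s$, the leading term is $(\frac12+\delta)H_s^{2/(s+1)}\epsilon^{2s/(s+1)}$ for any $\delta>0$. Here $H_s$ is a Sobolev seminorm of the divergence error. The case $s=1$ strengthens [4, Theorem 3.1] under weaker assumptions. The range $s>1$ goes beyond [5].
- **Matching Lower Bounds.** Theorem 5.1 shows that the exponent is optimal along every smooth data path. The constant $\frac12$ and the analytic rate $\epsilon^2\log^2(1/\epsilon)$ are also optimal.
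- **Nearly Minimax Rates in KL.** Theorem 4.1 gives KL risk $\widetilde O(n^{-2\beta/(2\beta+d)})$ over the Hölder class of [4], for all $\beta>0$ and $d\ge1$, without early stopping.

**Organization.** Section 2 fixes the setting. Section 3 states the KL bounds, and Section 4 the statistical rates. Section 5 gives the extremal examples. Section 6 discusses an extension and the limitations. Related work is in Appendix A and proofs are in Appendix B.

**Notation.** We write $|\cdot|$ for the Euclidean (Hilbert-Schmidt) norm of a vector or tensor, $y_+=\max(y,0)$, and $\gamma$ for the standard Gaussian density. We write $\mathbb E_t$ for expectation under $p_t$ and $\|F\|_t=(\mathbb E_t|F|^2)^{1/2}$. Unless stated otherwise, $C$ is a universal constant that may change between lines. Finally,
$$\mathrm{KL}_{\max}:=\max\{\mathrm{KL}(p_1\|q_1),\mathrm{KL}(q_1\|p_1)\}.$$

## 2 Preliminaries

**Flow Model.** The following qualitative conditions hold throughout. On $[0,1)\times\mathbb R^d$, the densities $p_t(x)$ are positive, $C^1$ in $(t,x)$, and $C^2$ in $x$. The true velocity $u_t(x)$, the learned velocity $v_t(x)$ and their spatial Jacobians are continuous, and
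$$\partial_tp_t+\operatorname{div}(p_tu_t)=0.$$
The ODE $\dot\psi_t=v_t(\psi_t)$, $\psi_0(x)=x$, defines diffeomorphisms of $\mathbb R^d$. The generated path is $q_t=[\psi_t]_*p_0$. Both paths have weak limits $p_1,q_1$ as $t\to1$.

**Affine Conditional Flows.** The standard example is the law of $X_t=\mu_tX_1+\sigma_tX_0$, where $X_0\sim\gamma$ is independent of the data $X_1$. Its velocity is $u_t(x)=\mathbb E[\dot\mu_tX_1+\dot\sigma_tX_0\mid X_t=x]$. Given samples $x_1,\dots,x_n$, the empirical loss at time $t$ is
$$\widehat{\mathcal L}_t(v)=\frac1n\sum_{i=1}^n\mathbb E_{X_0}\big|v(\mu_tx_i+\sigma_tX_0)-(\dot\mu_tx_i+\dot\sigma_tX_0)\big|^2.\tag{2.1}$$

**Stein Residual.** The Stein operator of $p_t$ is $\mathcal T_tF=\operatorname{div}F+F\cdot\nabla\log p_t$. We set
$$w_t=v_t-u_t,\qquad g_t=\operatorname{div}w_t,\qquad b_t=w_t\cdot\nabla\log p_t,\qquad R_t=\mathcal T_tw_t=g_t+b_t.$$

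## 3 Optimal Kullback-Leibler (KL) Error Bounds for Flow Matching

In this section, we first bound KL by the Stein residual $R_t$, and then bound the residual by the loss. We start from a form of the error equation in [6, 7].

**Lemma 3.1 (Likelihood Ratio Evolution).** Let $\rho_t=(p_t/q_t)\circ\psi_t$. Then $\rho_0=1$ and, for $t<1$ and measurable $F\ge0$,
$$\partial_t\log\rho_t=R_t\circ\psi_t,\qquad \mathbb E_0[\rho_t\,F\circ\psi_t]=\mathbb E_tF.$$

*Proof.* See Appendix B.1. ∎

For a threshold function $c(t)\ge0$, define the length of the residual and its excess over $c$ by
$$\ell=\int_0^1\|R_t\|_t\,dt,\qquad \ell_c=\int_0^1\big\|(|R_t|-c(t))_+\big\|_t\,dt.$$
Both involve expectations under the true path only.

**Lemma 3.2 (KL Bound from the Stein Residual).** Suppose $\mathbb E_t\exp(R_t^2/\kappa(t)^2)\le e$ for all $t$. Let $\Gamma\ge\max\{1,\int_0^1\kappa\}$, $\eta\in(0,1]$ and $\tau=5\Gamma^2\sqrt{\log(e/\eta)}$. Then
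$$\mathrm{KL}_{\max}\le\tau\ell^2+\eta.\tag{3.1}$$
If $\int_0^1c\le\delta\le1$, then also
$$\mathrm{KL}_{\max}\le\frac{1+\delta}2\,\ell^2+3\tau\ell_c^2+\eta.\tag{3.2}$$

*Proof.* See Appendix B.2. ∎

In (3.2), the large factor $\tau$ multiplies only the excess. We will show that the excess is nearly of order $\epsilon$, even when $\ell$ is much larger. This is the source of the sharp constant. Below, $B,U,M,K$ are positive measurable functions of time.

**Assumption 3.1 (Flow Matching Loss).** With $\epsilon(t)=\|w_t\|_t$, we have $\int_0^1\epsilon(t)^2dt\le\epsilon^2$ for some $\epsilon\in(0,1]$.

**Assumption 3.2 (Regularity of the Data Path).** For all $t<1$,
$$\mathbb E_t\exp\big(|\nabla\log p_t|^2/B(t)^2\big)\le e,\qquad \nabla^2\log p_t\succeq-U(t)I.$$

**Assumption 3.3 (Regularity of the Velocity Error).** For some $\theta\in(0,1]$ and all $t,x,y$,
$$|w_t(x)|\le M(t),\qquad |g_t(x)|\le K(t),\qquad |g_t(x)-g_t(y)|\le K(t)|x-y|^\theta.$$

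The next lemma verifies Assumption 3.2 for the usual Gaussian paths.

**Lemma 3.3 (Admissible Paths).** The Hessian bound in Assumption 3.2 implies the score bound with $B=2\sqrt{dU}$. Affine conditional flows satisfy the Hessian bound with $U(t)=\sigma_t^{-2}$, for any data law. If $\nabla^2\log p_1\succeq-U_1I$, they satisfy it with $U(t)=\min\{\sigma_t^{-2},U_1\mu_t^{-2}\}$.

*Proof.* See Appendix B.3. ∎

**Definition 3.1 (Smoothness of the Divergence Error).** For integer $s\ge1$, assume $g_t\in C^s$ with all derivatives up to order $s$ in $L^2(p_t)$, and put $H_s(t)=\|\nabla^sg_t\|_t$. For non-integer $s>0$, let $H_s(t)$ be the $(s-\lfloor s\rfloor)$-Hölder seminorm of $\nabla^{\lfloor s\rfloor}g_t$. In both cases, $H_s=\int_0^1H_s(t)dt$.

We use this smoothness through a dimension-free interpolation inequality.

**Lemma 3.4 (Weighted Interpolation).** Suppose $\nabla^2\log p_t\succeq-UI$. Let $k\ge1$, and let $F\in C^k$ be scalar or vector valued, with derivatives of orders $0,\dots,k$ in $L^2(p_t)$. Then
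$$\|\nabla F\|_t^2\le\|F\|_t^{2-2/k}\|\nabla^kF\|_t^{2/k}+(k-1)U\|F\|_t^2.\tag{3.3}$$
If $F$ is a vector field, then also
$$\|\mathcal T_tF\|_t^2\le\|\nabla F\|_t^2+U\|F\|_t^2.\tag{3.4}$$

*Proof.* See Appendix B.4. ∎

We can now state the main result.

**Theorem 3.1 (Optimal Flow Matching KL Error Bounds).** Let Assumptions 3.1–3.3 hold with
$$N:=1+\int_0^1(K+BM)\,dt+\Big(\int_0^1(B^2+U)\,dt\Big)^{1/2}<\infty.$$
For every $s>0$ with $H_s<\infty$ and every $\delta\in(0,1]$,
$$\boxed{\ \mathrm{KL}_{\max}\le A_1\,\epsilon^{\frac{2s}{s+1}}+A_2\,\epsilon^2\Big(s+\log^{3/2}\frac e\epsilon\Big),\ }$$
where
$$A_1=\Big(\frac12+\delta\Big)c_s^2\,H_s^{\frac2{s+1}},\qquad A_2=\Big(\frac{CN}\delta\Big)^{2+2/\theta}.$$
Here $c_s=1$ for integer $s$, and $c_s$ depends only on $(d,s)$ otherwise. For $s\le1$, the Hessian bound is not needed and $U$ may be omitted from $N$.

*Proof.* See Appendix B.5. ∎

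**Remark 3.1 (Comparison with [4]).** Su et al. assume uniform bounds $B_p,U_p$ on the score and its gradient, and a bound $K$ on $g_t$. They also assume bounds $M,L,H$ on both fields, their Jacobians and the gradients of their divergences. Their coefficient of $\epsilon$ is
$$\exp\Big(\int_0^1(L+K+B_pM)\,dt\Big)\int_0^1(2LB_p+2H)\,dt.$$
Whenever their constants are finite, Theorem 3.1 applies with $s=\theta=1$ and $B=\min\{B_p,2\sqrt{dU_p}\}$, and with $U_p,2M,K+2H$ in place of $U,M,K$. Since $H_1\le2\int H$, our coefficient of $\epsilon$ is at most $(1+2\delta)\int_0^1H\,dt$. The other parameters enter only the lower-order term, polynomially, and $L$ does not enter at all. One more derivative gives the rate $\epsilon^{4/3}$, and two more give $\epsilon^{3/2}$.

**Corollary 3.1 (Analytic Errors).** In the setting of Theorem 3.1, suppose $H_s\le D^{s+1}s!$ for all integers $s\ge1$. Then
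$$\mathrm{KL}_{\max}\le\big(CD^2+(CN)^{2+2/\theta}\big)\,\epsilon^2\log^2(e/\epsilon).$$

*Proof.* Take $\delta=1$ and $s=\lceil\log(e/\epsilon)\rceil$. Then $H_s^{2/(s+1)}\le D^2s^2$ and $\epsilon^{-2/(s+1)}\le e^2$. ∎

## 4 Convergence Rates of Flow Matching in KL Divergence

In this section, we show that least-squares training followed by ODE sampling is nearly minimax optimal. A KL bound linear in $\epsilon$ would lose half of the exponent here.

**Definition 4.1 (Hölder Class).** For $\beta>0$, let $m=\lceil\beta\rceil-1$. Let $\|f\|_{\mathcal H^\beta}$ be $\sum_{j\le m}\|\nabla^jf\|_\infty$ plus the $(\beta-m)$-Hölder seminorm of $\nabla^mf$. For fixed $0<c_0<1<B_0$, let
$$\mathcal P=\{\text{probability densities }f\gamma:\ f\ge c_0,\ \|f\|_{\mathcal H^\beta}\le B_0\}.$$

Up to a rescaling of space, this is the class in [4, Theorem 4.2]. We use the affine flow with $\mu_t=\sin(\pi t/2)$ and $\sigma_t=\cos(\pi t/2)$. For $n\ge3$, put
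$$\alpha=\min\{\beta,1\},\qquad h=n^{-1/(2\beta+d)},\qquad k=\lceil\log n\rceil.$$
Define
$$\mathcal V_t=\Big\{v\in W^{k+1,\infty}(\mathbb R^d;\mathbb R^d):\ \|\nabla^jv\|_\infty\le\frac{D^{j+1}j!\,\sigma_t^\alpha}{\max\{\sigma_t,h\}^j}\ \text{ for }0\le j\le k+1\Big\}.$$
The estimator $\hat v_t$ minimizes (2.1) over $\mathcal V_t$. Thus $\hat v$ minimizes the usual unweighted loss $\int_0^1\widehat{\mathcal L}_t(v_t)dt$ under these constraints.

**Theorem 4.1 (Convergence Rate in KL).** Fix $D$ sufficiently large in terms of $(d,\beta,c_0,B_0)$. The estimator is unique and generates a flow. For i.i.d. samples from $p_1$, its terminal law $q_1$ satisfies
$$\sup_{p_1\in\mathcal P}\mathbb E[\mathrm{KL}_{\max}]=O\Big(n^{-\frac{2\beta}{2\beta+d}}(\log n)^{\frac{3d}2+7}\Big).$$

*Proof.* See Appendix B.6. ∎

We compare this rate with the classical lower bound in total variation (TV).

**Lemma 4.1 (Minimax Lower Bound; [8], as stated in [4, Lemma 4.2]).** Over all estimators $\hat p$ based on $n$ i.i.d. samples, $\inf_{\hat p}\sup_{p_1\in\mathcal P}\mathbb E\,\mathrm{TV}(\hat p,p_1)\gtrsim n^{-\beta/(2\beta+d)}$.

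**Corollary 4.1 (Nearly Minimax Optimality).** For every $\beta>0$ and $d\ge1$, the law $q_1$ is minimax optimal over $\mathcal P$ up to logarithmic factors, in TV and in both directions of KL.

*Proof.* Pinsker's and Jensen's inequalities give $2(\mathbb E\,\mathrm{TV})^2\le\mathbb E\,\mathrm{KL}$ in either direction. Combine this with Theorem 4.1 and Lemma 4.1. ∎

## 5 Closed-Form Studies

We test Theorem 3.1 on examples whose KL error can be computed to leading order.

**Setup.** We add a small, rapidly oscillating field to the true velocity. Parts (b) and (c) use the path $p_t\equiv\gamma$, $u\equiv0$. This is the path of Section 4 for standard Gaussian data.

**Results.** The upper bounds are attained.

**Theorem 5.1 (Matching Lower Bounds).** In each case below, there is a family of learned fields whose loss $\epsilon^2>0$ tends to zero. They satisfy the assumptions of Theorem 3.1 with fixed $\theta$ and bounded $N$.

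**(a) Exponent.** Let $s>0$. Take any path that satisfies Assumption 3.2 with $\int(B^2+U)<\infty$, whose velocity is smooth on $[0,1]\times\mathbb R^d$ and generates a flow of diffeomorphisms. Then $H_s$ stays bounded and $\mathrm{KL}(p_1\|q_1)\gtrsim\epsilon^{2s/(s+1)}$.

**(b) Constant.** Let $s\ge1$ be an integer and $H>0$. Then $H_s\to H$ and
$$\mathrm{KL}(p_1\|q_1)=\big(\tfrac12+o(1)\big)H^{2/(s+1)}\epsilon^{2s/(s+1)}.$$

**(c) Analytic errors.** We have $H_s\le2^{s+1}s!$ for all integers $s\ge1$, and
$$\mathrm{KL}(p_1\|q_1)=\big(\tfrac12+o(1)\big)\epsilon^2\log^2(1/\epsilon).$$

*Proof.* See Appendix B.7. ∎

## 6 Discussion and Conclusion

The worst-case KL error of flow matching has order $\epsilon^{2s/(s+1)}$ at every smoothness $s>0$. For integer $s$, its leading coefficient is $\frac12H_s^{2/(s+1)}$. Analytic errors bring the ODE within $\log^2(1/\epsilon)$ of the stochastic rate, and this last factor is unavoidable.

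Our results concern the exact ODE and do not cover discretization. The estimator of Section 4 uses a smoothness class tuned to $\beta$, and we do not prove the same rate for Transformers. We also do not claim that $A_2$ or the logarithmic power in Theorem 4.1 is optimal.

Finally, boundedness of the error affects only the lower-order term. The next result covers errors of linear growth along sub-Gaussian paths.

**Proposition 6.1 (Unbounded Errors).** In Assumption 3.3, replace $|w_t|\le M(t)$ by $\mathbb E_t\exp(|w_t|^2/M(t)^2)\le e$. Then, with $A_1,A_2$ as in Theorem 3.1,
$$\mathrm{KL}_{\max}\le A_1\epsilon^{\frac{2s}{s+1}}+e^{CN}A_2\,\epsilon^2\big(s+\log^2(e/\epsilon)\big).$$

*Proof.* See Appendix B.8. ∎

## Impact Statement

This paper is mathematical and introduces no datasets or deployed models.

# Appendix

## A Related Work

**Error Bounds for Flow Matching.** Wasserstein bounds appear in [3, 9]. The KL identities of [10, 11] involve the score of the generated law, which [4] controls by Grönwall's inequality. The closest result to ours is [5]. The exponent for $s\le1$ and its sharpness are due to that paper, which also uses oscillatory examples. It treats conditional generation and imposes no score assumption like ours, so Theorem 3.1 does not contain it for $s<1$.

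D. Z. Huang, J. Huang and Lin [6] combine characteristics with Gagliardo-Nirenberg interpolation. For diffusion paths and $C^k$ score estimates, they obtain TV error of order $\epsilon^{1-1/k}$ without a Grönwall factor. Y. Huang et al. [7] prove $\mathrm{TV}\le\frac12\int\mathbb E_t|R_t|dt$ and leave KL control to future work. We take the use of characteristics and interpolation from these papers. TV bounds do not imply KL bounds. Our additional steps are the threshold inequality (3.2), the excess estimate (B.9), and interpolation with leading constant one.

**Statistical Rates and Minimax Optimality.** Nearly minimax rates are known for stochastic diffusion samplers [12], and for flow matching in Wasserstein distance [13, 14]. The TV rate stated in [4] meets the lower bound only under an algebraic relation between smoothness and dimensions. The minimax KL result of [5] concerns a mixture of two known Gaussians. Cai and Li [15] obtain the nearly minimax TV rate for the probability flow ODE with a kernel score estimator and $\beta\le2$. They include discretization and need no density lower bound. Theorem 4.1 treats KL, all $\beta>0$, and a minimizer of the flow matching loss.

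**Classical Tools.** Inequality (B.1) is the bound of Hellinger distance by Fisher-Rao length. Comparisons of KL with Hellinger distance through the likelihood ratio go back to [16, 17]. Inequality (3.4) follows from the integrated Bochner identity, known for Gaussian measures as the Skorokhod isometry. Gaussian Landau-Kolmogorov inequalities appear in [18]. The sub-Gaussian score bound in Lemma 3.3 is known; see [19]. We prove the forms that we use.

## B Proofs in the Main Text

### B.1 Proof of Lemma 3.1

By the continuity equation and Liouville's formula, respectively,
$$\frac d{dt}\log p_t(\psi_t)=\big(-\operatorname{div}u_t+w_t\cdot\nabla\log p_t\big)(\psi_t),\qquad \frac d{dt}\log q_t(\psi_t)=-(\operatorname{div}v_t)(\psi_t).$$
Subtracting gives the first identity. The second holds because $\psi_t$ pushes $p_0$ to $q_t$. ∎

### B.2 Proof of Lemma 3.2

KL is jointly lower semicontinuous under weak convergence. It therefore suffices to prove the bounds at each time $T<1$.

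It also suffices to treat $\mathrm{KL}(p_T\|q_T)$. Indeed, the reversed path $p_{T-t}$ with fields $-u_{T-t},-v_{T-t}$ has residual $-R_{T-t}$, so it satisfies the same hypotheses. Its terminal error is $\mathrm{KL}(p_0\|[\psi_T^{-1}]_*p_T)=\mathrm{KL}(q_T\|p_T)$.

Write $\rho=\rho_T$ and $\phi(y)=y\log y-y+1$. Then $\mathrm{KL}(p_T\|q_T)=\mathbb E_0\phi(\rho)$.

**Step 1: Estimates along trajectories.** Lemma 3.1 gives $\partial_t\sqrt{\rho_t}=\frac12\sqrt{\rho_t}\,R_t(\psi_t)$. By Minkowski's inequality and the second identity of that lemma,
$$\|\sqrt\rho-1\|_0\le\ell/2.\tag{B.1}$$
Let $c\ge0$ be integrable, $\Lambda_t=\int_0^tc$, and $m\in\{1,2\}$. The function $y_t=(\rho_te^{-\Lambda_t})^{1/m}$ satisfies $y_0=1$ and $\dot y_t\le y_t(R_t(\psi_t)-c(t))_+/m$. Integrating and taking norms in the same way gives
$$\big\|(\rho^{1/m}-e^{\Lambda_T/m})_+\big\|_{L^m(p_0)}\le\frac1m\int_0^Te^{(\Lambda_T-\Lambda_t)/m}\big\|(R_t-c(t))_+\big\|_{L^m(p_t)}dt.\tag{B.2}$$

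**Step 2: The tail of the likelihood ratio.** For $y>0$, we have $(x-y)_+\le e^{x^2-y^2}/(2ey)$. Hence $\mathbb E_t(R_t-y\kappa)_+\le\kappa e^{-y^2}/(2y)$. Apply (B.2) with $m=1$ and threshold $y\kappa$. For $y\ge2\Gamma$,
$$\mathbb E_0\big[\rho\,\mathbf 1\{\log\rho>1+\Gamma y\}\big]\le2\,\mathbb E_0(\rho-e^{\Gamma y})_+\le\frac\Gamma ye^{\Gamma y-y^2}\le e^{-y^2/2}.$$
Put $z=2\Gamma+\sqrt{2\log(1/\eta)}$. Since $1+\Gamma z\le\tau$,
$$\mathbb E_0[\rho(\log\rho-\tau)_+]\le\Gamma\int_z^\infty e^{-y^2/2}dy\le\frac\Gamma ze^{-z^2/2}\le\eta.\tag{B.3}$$

**Step 3: A pointwise comparison.** We claim
$$\phi(\rho)\le\big(2+(\log\rho)_+\big)(\sqrt\rho-1)^2.\tag{B.4}$$
View the right side minus the left side as a function of $r=\sqrt\rho$. It vanishes at $r=1$, together with its derivative. For $r\le1$, its derivative is $4(r-1-r\log r)\le0$. For $r\ge1$, its second derivative is $6-4/r-2/r^2\ge0$. This proves the claim.

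For $\rho\ge1$, we also have
$$(\sqrt\rho-1)^2\log\rho\le\tau(\sqrt\rho-1)^2+\rho(\log\rho-\tau)_+.$$
With (B.1), (B.3) and (B.4), this gives $\mathbb E_0\phi(\rho)\le(2+\tau)\ell^2/4+\eta$, which implies (3.1).

If $\log\rho>2\delta$, then $\sqrt\rho>e^\delta\ge2e^{\delta/2}-1$, so $\sqrt\rho-1\le2(\sqrt\rho-e^{\delta/2})$. Splitting at $\log\rho=2\delta$ therefore yields
$$\phi(\rho)\le(2+2\delta)(\sqrt\rho-1)^2+4\tau(\sqrt\rho-e^{\delta/2})_+^2+\rho(\log\rho-\tau)_+.$$
By (B.2) with $m=2$, the middle term has expectation at most $e^\delta\tau\ell_c^2\le3\tau\ell_c^2$. Now (B.1) and (B.3) give (3.2). ∎

### B.3 Proof of Lemma 3.3

Taylor's theorem gives
$$p_t(x+a)\ge p_t(x)\exp\big(a\cdot\nabla\log p_t(x)-U|a|^2/2\big).$$
Integrating in $x$, we get $\mathbb E_te^{a\cdot\nabla\log p_t}\le e^{U|a|^2/2}$. Average over a centered Gaussian $a$ with covariance $I/(2dU)$:
$$\mathbb E_t\exp\Big(\frac{|\nabla\log p_t|^2}{4dU}\Big)\le\Big(1-\frac1{2d}\Big)^{-d/2}\le\sqrt2.$$

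The Hessian bound says that $e^{U|x|^2/2}p_t(x)$ is log-convex. This property of a density is preserved by translations and, by Hölder's inequality, by mixtures. For an affine flow, $p_t$ is a mixture of translates of the density of $\sigma_tX_0$. It is also a mixture of translates of the density of $\mu_tX_1$, when that density exists. These give the two stated bounds. ∎

### B.4 Proof of Lemma 3.4

Let $\varphi$ be a $C^1$ function and $F$ a $C^1$ field, with $\varphi,\nabla\varphi,F,\mathcal T_tF\in L^2(p_t)$. Then
$$\mathbb E_t[\varphi\,\mathcal T_tF]=-\mathbb E_t[F\cdot\nabla\varphi].\tag{B.5}$$
For compactly supported $\varphi$, this is the divergence theorem. The general case follows with smooth cutoffs $\chi(x/r)$ as $r\to\infty$.

For $F\in C_c^\infty$, we have $\partial_i\mathcal T_tF=\mathcal T_t\partial_iF+F\cdot\nabla\partial_i\log p_t$. Two uses of (B.5) give
$$\mathbb E_t(\mathcal T_tF)^2=\sum_{i,j}\mathbb E_t[\partial_jF_i\,\partial_iF_j]-\mathbb E_t[F^\top(\nabla^2\log p_t)F]\le\|\nabla F\|_t^2+U\|F\|_t^2.$$
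Mollification extends the inequality to $C^1_c$. Cutoffs and Fatou's lemma then give (3.4).

For (3.3), put $a_j=\|\nabla^jF\|_t$, and assume $a_0>0$ and $k\ge2$. Let $1\le j<k$, and let $\varphi$ be a component of $\nabla^{j-1}F$. By (B.5) and (3.4),
$$\|\nabla\varphi\|_t^2=-\mathbb E_t[\varphi\,\mathcal T_t\nabla\varphi]\le\|\varphi\|_t\big(\|\nabla^2\varphi\|_t^2+U\|\nabla\varphi\|_t^2\big)^{1/2}.$$
Summing over components with Cauchy-Schwarz gives $a_j^4\le a_{j-1}^2(a_{j+1}^2+Ua_j^2)$. Thus, whenever $a_{j-1},a_j>0$,
$$\frac{a_{j+1}^2}{a_j^2}\ge\frac{a_j^2}{a_{j-1}^2}-U.$$
Let $r=a_1^2/a_0^2-(k-1)U$. If $r\le0$, then (3.3) holds. Otherwise, induction shows that $a_j>0$ and $a_j^2/a_{j-1}^2\ge r$ for $1\le j\le k$. Multiplying these ratios gives $r^k\le a_k^2/a_0^2$, which is (3.3). ∎

### B.5 Proof of Theorem 3.1

Put $\lambda=\log(e/\epsilon)\ge1$. Note that $\int_0^1\epsilon(t)dt\le\epsilon$.

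**Step 1: Tails of the residual.** We have $|R_t|\le K+BM\,Y$, where $Y=|\nabla\log p_t|/B$. By convexity of $e^{y^2}$, Lemma 3.2 applies with $\kappa=K+BM$ and $\Gamma=N$. We take $\eta=\epsilon^2$, so that $\tau\le5N^2\sqrt{2\lambda}$.

Since $ye^{-y}$ decreases for $y\ge1$, we have $\mathbb E_t[Y^2\mathbf 1\{Y^2>2\lambda\}]\le2\lambda e^{1-2\lambda}\le2\lambda\epsilon^2$. Splitting at $Y^2=2\lambda$ gives $\|b_t\|_t\le\sqrt{2\lambda}\,B(\epsilon(t)+M\epsilon)$. Hence
$$\int_0^1\|b_t\|_t\,dt\le\sqrt{2\lambda}\,N\epsilon.\tag{B.6}$$

**Step 2: The length.** Fix $t$ and let $k=\lceil s\rceil$. Let $G\in C^k$ be any function with derivatives of orders $0,\dots,k$ in $L^2(p_t)$. By (B.5),
$$\|G\|_t^2=-\mathbb E_t[w_t\cdot\nabla G]+\mathbb E_t[G(G-R_t)]\le\epsilon(t)\|\nabla G\|_t+\|G\|_t\|R_t-G\|_t.$$
Put $x=\|G\|_t$ and $a=\epsilon(t)\|\nabla^kG\|_t^{1/k}$. If $x>0$, inserting (3.3) gives
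$$x\le ax^{-1/k}+\sqrt{(k-1)U}\,\epsilon(t)+\|R_t-G\|_t.$$
For $k=1$, this uses no Hessian bound. Either $x\le a^{k/(k+1)}$ or $ax^{-1/k}\le a^{k/(k+1)}$. In both cases,
$$\|R_t\|_t\le\|\nabla^kG\|_t^{\frac1{k+1}}\epsilon(t)^{\frac k{k+1}}+\sqrt{(k-1)U}\,\epsilon(t)+2\|R_t-G\|_t.\tag{B.7}$$

For integer $s$, take $G=g_t$, so that $R_t-G=b_t$.

For non-integer $s$, let $Q$ be a polynomial times $\gamma$, with integral one and vanishing moments of orders $1,\dots,k-1$. Take $G=Q_h*g_t$, where $Q_h=h^{-d}Q(\cdot/h)$. All derivatives of $G$ are bounded. Taylor's theorem and $\int\nabla Q=0$ give
$$\|G-g_t\|_\infty\le C_{d,s}H_s(t)h^s,\qquad\|\nabla^kG\|_\infty\le C_{d,s}H_s(t)h^{s-k}.$$
Choose $h^{s+1}=\epsilon(t)/H_s(t)$. If $H_s(t)=0$, any $h$ works, and if $\epsilon(t)=0$, then $R_t=0$.

In both cases, (B.7) becomes
$$\|R_t\|_t\le c_sH_s(t)^{\frac1{s+1}}\epsilon(t)^{\frac s{s+1}}+\sqrt{(k-1)U}\,\epsilon(t)+2\|b_t\|_t.$$
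Hölder's inequality in time and (B.6) now give
$$\ell\le c_sH_s^{\frac1{s+1}}\epsilon^{\frac s{s+1}}+N\epsilon\big(\sqrt s+3\sqrt\lambda\big).\tag{B.8}$$

**Step 3: The excess.** We claim that for every $h>0$,
$$\big\|(R_t-6K(t)h^\theta)_+\big\|_t\le\epsilon(t)/h+3\|b_t\|_t.\tag{B.9}$$

The function $x\mapsto\inf_y\{g_t(y)+Kh^{\theta-1}|x-y|\}$ is $Kh^{\theta-1}$-Lipschitz. It lies within $Kh^\theta$ of $g_t$, because $r^\theta\le h^\theta+h^{\theta-1}r$ for $r\ge0$. Mollify it at radius $h$, and put $a=4Kh^\theta$. We obtain a smooth bounded function $G$ with
$$|G-g_t|\le a/2,\qquad|\nabla G|\le a/(4h).$$

Define the $C^1$ function $\omega(y)=(y-a)^2/y$ for $y>a$, and $\omega(y)=0$ otherwise. It satisfies
$$y\,\omega(y)=(y-a)_+^2,\qquad0\le\omega(y)\le(y-a)_+,\qquad0\le\omega'(y)\le2(y-a)_+/a.$$
Let $X=\|(G-a)_+\|_t$. On $\{G>a\}$, we have $g_t\ge G/2$. Using $g_t=R_t-b_t$ and (B.5),
$$\frac{X^2}2\le\mathbb E_t[\omega(G)g_t]=-\mathbb E_t[\omega'(G)\,w_t\cdot\nabla G]-\mathbb E_t[\omega(G)b_t]\le\frac{X\epsilon(t)}{2h}+X\|b_t\|_t.$$
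Thus $X\le\epsilon(t)/h+2\|b_t\|_t$. Since $R_t-6Kh^\theta\le G-a+b_t$, the claim follows.

The same argument applies to $-w_t$. Choose $h=(\delta/(12N))^{1/\theta}$ and $c(t)=6K(t)h^\theta$. Then $\int_0^1c\le\delta/2$, and (B.6) gives
$$\ell_c\le2(12N/\delta)^{1/\theta}\epsilon+6\sqrt{2\lambda}\,N\epsilon.\tag{B.10}$$

**Step 4: Conclusion.** Apply (3.2) with $\delta/2$ in place of $\delta$. By (B.8) and the inequality $(x+y)^2\le(1+\delta/2)x^2+(1+2/\delta)y^2$,
$$\frac{1+\delta/2}2\,\ell^2\le\Big(\frac12+\delta\Big)c_s^2H_s^{\frac2{s+1}}\epsilon^{\frac{2s}{s+1}}+\frac{CN^2}\delta\epsilon^2(s+\lambda).$$
By (B.10) and $\theta\le1$,
$$3\tau\ell_c^2+\eta\le(CN/\delta)^{2+2/\theta}\epsilon^2\lambda^{3/2}.$$
Adding these two bounds proves the theorem. ∎

### B.6 Proof of Theorem 4.1

Constants here may depend on $(d,\beta,c_0,B_0)$ and, from Step 3 on, on $D$. They never depend on $t$, $n$ or $p_1$. We abbreviate $\mu=\mu_t$ and $\sigma=\sigma_t$.

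**Step 1: Regularity of the true velocity.** The pair $(X_t,\sigma X_1-\mu X_0)$ is an orthogonal transformation of $(X_1,X_0)$. Its density is $f(\mu x+\sigma z)\gamma(x)\gamma(z)$. With $Z\sim\gamma$ and $F(y)=\mathbb Ef(y+\sigma Z)\ge c_0$, it follows that
$$u_t(x)=\frac\pi2\,\frac{\mathbb E[Zf(\mu x+\sigma Z)]}{F(\mu x)}=\frac\pi2\,\sigma\,(\nabla\log F)(\mu x).$$
The first expression gives $\|u_t\|_{\mathcal H^\beta}\le C$.

The function $F$ has the entire extension
$$F(y+\sigma\zeta)=\mathbb E\big[f(y+\sigma Z)\,e^{\zeta\cdot Z-\zeta\cdot\zeta/2}\big],\qquad\zeta\in\mathbb C^d.$$
The exponential has mean $1$ and second absolute moment $e^{|\zeta|^2}$. The standard deviation of $f(y+\sigma Z)$ is at most $C\sigma^\alpha$. Hence
$$|F(y+\sigma\zeta)-F(y)|\le C\sigma^\alpha(e^{|\zeta|^2}-1)^{1/2}.$$
On a polydisc of small fixed radius, $\log(F(y+\sigma\zeta)/F(y))$ is therefore holomorphic and bounded by $C\sigma^\alpha$. Cauchy's estimates give a constant $D_0$ with
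$$\|\nabla^ju_t\|_\infty\le D_0^{j+1}j!\,\sigma^{\alpha-j}\qquad\text{for all }j\ge0.\tag{B.11}$$

**Step 2: Approximation.** For large $D\ge D_0$, there is $\tilde u\in\mathcal V_t$ with $\|\tilde u-u_t\|_\infty\le Ch^\beta$. If $\sigma\ge h$, take $\tilde u=u_t$.

Otherwise, take $\tilde u=Q_h*u_t$, with $Q$ as in Appendix B.5 and moments vanishing through order $\lceil\beta\rceil-1$. Taylor's theorem gives the error bound. Cauchy's estimates give $\int|\nabla^jQ|\le C^{j+1}j!$. Hence $\|\nabla^j\tilde u\|_\infty\le C^{j+1}j!\,h^{-j}D_0\sigma^\alpha$, so $\tilde u\in\mathcal V_t$.

**Step 3: The estimator generates a flow.** The set $\mathcal V_t$ is convex, and compact in $C^k_{\mathrm{loc}}$ by Arzelà-Ascoli. The loss (2.1) is continuous on it. The loss is strictly convex because Gaussian measures have full support. So the minimizer exists and is unique.

Let $t_m\to t<1$. Every limit point of $\hat v_{t_m}$ lies in $\mathcal V_t$. Every $v\in\mathcal V_t$ is a limit of multiples $r_mv\in\mathcal V_{t_m}$ with $r_m\to1$. Hence every limit point minimizes $\widehat{\mathcal L}_t$, and $\hat v_{t_m}\to\hat v_t$ in $C^k_{\mathrm{loc}}$. The same argument gives continuity in the data, and thus measurability.

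So $\hat v$ and its Jacobian are continuous. Since $\hat v$ is bounded, its flow exists globally and its trajectories converge as $t\to1$.

**Step 4: A finite net.** Choose $r=C\sqrt{\log n}$ so that $\mathbb P(|X_0|>r)$ and $\mathbb P(|X_1|>r)$ are at most $n^{-2}$. Cover the ball of radius $2r$ by $C(r/h)^d$ cubes of diameter $h/(eD)$.

On each cube, any $v\in\mathcal V_t$ is within $De^{-k-1}\le D/n$ of its Taylor polynomial of degree $k$. Rescale the cube to unit diameter. The polynomial then has at most $d(k+1)^d$ coefficients, each bounded by $Dd^k$. Round them to precision $n^{-1}(k+1)^{-d}$, and keep one element of $\mathcal V_t$ for each pattern that occurs. This gives a $C/n$-net $\mathcal N\subset\mathcal V_t$ for the uniform norm on the ball, with
$$\log|\mathcal N|\le Ch^{-d}(\log n)^{3d/2+1}.$$

**Step 5: Velocity risk at each time.** Let $Y=\dot\mu X_1+\dot\sigma X_0$ and $e_v=\|v-u_t\|_t^2$. Define the truncated excess loss
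$$\Delta_v(x)=\mathbf 1\{|x|\le r\}\ \mathbb E\big[|v(X_t)-Y|^2-|u_t(X_t)-Y|^2\ \big|\ X_1=x\big].$$
Without the indicator, its mean would be $e_v$. Since $v$ and $u_t$ are bounded, Cauchy-Schwarz gives
$$|\Delta_v|\le Cr,\qquad\mathbb E\Delta_v^2\le Cr^2e_v,\qquad|\mathbb E\Delta_v-e_v|\le C/n.$$
Replacing $v$ by its net point changes $\Delta_v$ and $e_v$ by at most $Cr/n$. Apply Bernstein's inequality and a union bound over $\mathcal N$. With probability at least $1-1/n$, all $v\in\mathcal V_t$ satisfy
$$\Big|\frac1n\sum_{i=1}^n\Delta_v(x_i)-e_v\Big|\le\frac{e_v}2+\frac{Cr^2\log(n|\mathcal N|)}n.$$
With probability at least $1-1/n$, all samples satisfy $|x_i|\le r$. On both events, minimality of $\hat v_t$ gives
$$e_{\hat v_t}\le3e_{\tilde u}+Cr^2\log(n|\mathcal N|)/n.$$
Elsewhere, $e_{\hat v_t}\le C$. Since $h^{-d}/n=h^{2\beta}$, for every $t<1$ we obtain
$$\mathbb E\,\epsilon(t)^2\le C\delta_n^2,\qquad\delta_n^2:=h^{2\beta}(\log n)^{3d/2+2}.\tag{B.12}$$

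**Step 6: Transfer to KL.** By (B.11), the error $w_t=\hat v_t-u_t$ satisfies $\|\nabla^jw_t\|_\infty\le2D^{j+1}j!\,\sigma^{\alpha-j}$ for $j\le k$. Lemma 3.3 gives $U=\sigma^{-2}$ and $B=2\sqrt d/\sigma$. As in Step 1 of Appendix B.5, Lemma 3.2 applies with $\kappa=C\sigma^{\alpha-1}$. This is integrable because $\sigma_t\ge1-t$.

By (3.3), (3.4) and $\epsilon(t)\le2D\sigma^\alpha$,
$$\|R_t\|_t\le\epsilon(t)^{1-1/k}\|\nabla^kw_t\|_t^{1/k}+\sqrt k\,\epsilon(t)/\sigma\le Ck\,\sigma^{\alpha/k-1}\epsilon(t)^{1-1/k}.$$
We have $\int_0^1\sigma_t^{\alpha/k-1}dt\le k/\alpha$ and $\delta_n^{-1/k}\le n^{1/(2k)}\le\sqrt e$. Minkowski's inequality, Jensen's inequality and (B.12) therefore give $(\mathbb E\ell^2)^{1/2}\le Ck^2\delta_n$. Finally, (3.1) with $\eta=1/n$ yields
$$\mathbb E[\mathrm{KL}_{\max}]\le C(\log n)^{9/2}\delta_n^2+1/n.$$
This implies the stated rate. ∎

### B.7 Proof of Theorem 5.1

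**A common computation.** In (a), let $\chi\ne0$ be smooth with compact support. In (b) and (c), where $p_0=\gamma$, let $\chi$ be constant. For $a,h\to0$, let $S_t$ be the flow of
$$\xi(x)=ah\,\chi(x)\sin(x_1/h)\,e_1.$$
Here $x_1$ is the first coordinate and $e_1$ the first basis vector. Then $|S_t(x)-x|=O(ah)$ for $t\le1$, and
$$\mathcal T_0\xi=a\chi\cos(x_1/h)+ah\sin(x_1/h)\,(\partial_1\chi+\chi\,\partial_1\log p_0).$$
Apply Lemma 3.1 to the constant path $p_0$ and the learned field $\xi$:
$$\log\rho_1(x)=a\big[\chi(x)\cos(x_1/h)+O\big((a+h)(1+|x_1|)\big)\big].$$
The left side vanishes off the support of $\chi$. We have $|\phi(e^y)-y^2/2|\le|y|^3e^{|y|}$, and the error terms are integrable by compact support or Gaussian tails. The Riemann-Lebesgue lemma then gives
$$\mathrm{KL}\big(p_0\,\|\,[S_1]_*p_0\big)=\frac{a^2}4\big(\mathbb E_0\chi^2+o(1)\big).\tag{B.13}$$

**Part (a).** Let $\Phi_t$ be the flow of $u$. Take $a=h^s$ and $w_t=((\nabla\Phi_t)\xi)\circ\Phi_t^{-1}$. By the chain rule, the flow of $u+w$ is $\Phi_t\circ S_t$. KL is invariant under the bijection $\Phi_1$, so $\mathrm{KL}(p_1\|q_1)$ equals (B.13) and has order $h^{2s}$.

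The fields $w_t$ are supported in a fixed compact set and satisfy $\|\nabla^jw_t\|_\infty=O(h^{s+1-j})$ for each $j$. So $0<\epsilon=O(h^{s+1})$. With $\theta=\min\{s,1\}$, both $N$ and $H_s$ are bounded. For non-integer $s$, this follows by interpolating between consecutive derivative bounds.

**Part (b).** Take $v=\xi$, with $a=h^s$ and $\chi=\sqrt2H$. The Gaussian averages of $\sin^2(x_1/h)$ and $\cos^2(x_1/h)$ tend to $\frac12$. Hence $\epsilon\sim Hh^{s+1}$ and $H_s\to H$, and $N$ is bounded with $\theta=1$. By (B.13),
$$\mathrm{KL}(p_1\|q_1)\sim\tfrac12H^2h^{2s}\sim\tfrac12H^{2/(s+1)}\epsilon^{2s/(s+1)}.$$

**Part (c).** Take $v=\xi$, with $a=e^{-1/h}/h$ and $\chi=1$. Then $N$ is bounded with $\theta=1$, and
$$H_s\le e^{-1/h}h^{-s-1}\le(s+1)!\le2^{s+1}s!.$$
Also $\epsilon^2\sim e^{-2/h}/2$, so $\log(1/\epsilon)\sim1/h$. By (B.13), $\mathrm{KL}(p_1\|q_1)\sim\epsilon^2/(2h^2)$. ∎

### B.8 Proof of Proposition 6.1

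The proof of Theorem 3.1 uses the uniform bound on $w_t$ only to obtain (B.6) and (B.3). We replace each of these.

With $Y=|\nabla\log p_t|/B$, Cauchy-Schwarz gives
$$\mathbb E_t[b_t^2\mathbf 1\{Y^2>4\lambda\}]\le CB^2M^2e^{-2\lambda}\le CB^2M^2\epsilon^2.$$
So (B.6) holds with a larger universal constant.

Next, $|b_t|/(BM)\le(|w_t|^2/M^2+Y^2)/2$. Cauchy-Schwarz and convexity give $\mathbb E_te^{|R_t|/\kappa}\le e$ for $\kappa=K+BM$. Since $y_+\le e^{y-1}$, it follows that $\mathbb E_t(R_t-c)_+\le\kappa e^{-c/\kappa}$.

For $y>0$, apply (B.2) with $m=1$ and $c(t)=y\kappa(t)\exp(\int_t^T\kappa)$. Then $\Lambda_T-\Lambda_t=c(t)/\kappa(t)-y$ and $\Lambda_T\le ye^N$. Hence
$$\mathbb E_0\big[\rho\,\mathbf 1\{\log\rho>1+ye^N\}\big]\le2\,\mathbb E_0(\rho-e^{\Lambda_T})_+\le2Ne^{-y}.$$
Integrating in $y$ proves (B.3) with $\tau=1+e^N\log(2Ne^N/\eta)$. For $\eta=\epsilon^2$, this is at most $e^{CN}\lambda$. The same estimate holds for the reversed path, so (3.2) holds with this $\tau$. Steps 2–4 of Appendix B.5 now give the result. ∎

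## References

[1] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.

[2] X. Liu, C. Gong, Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. ICLR, 2023.

[3] M. S. Albergo, E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. ICLR, 2023.

[4] M. Su, J. Y.-C. Hu, S. Pi, H. Liu. On flow matching KL divergence. arXiv:2511.05480.

[5] D. Huang, T. Li, J. Huang. Conditional flow matching: Statistical guarantees and stability of generation. arXiv:2612.42058.

[6] D. Z. Huang, J. Huang, Z. Lin. Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730.

[7] Y. Huang, T. Transue, S.-H. Wang, W. Feldman, H. Zhang, B. Wang. Improving flow matching by aligning flow divergence. ICML, 2025. arXiv:2602.00869.

[8] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Annals of Statistics 27, 1999.

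[9] J. Benton, G. Deligiannidis, A. Doucet. Error bounds for flow matching methods. arXiv:2305.16860.

[10] C. Lu, K. Zheng, F. Bao, J. Chen, C. Li, J. Zhu. Maximum likelihood training for score-based diffusion ODEs by high order denoising score matching. ICML, 2022.

[11] M. S. Albergo, N. M. Boffi, E. Vanden-Eijnden. Stochastic interpolants: A unifying framework for flows and diffusions. arXiv:2303.08797.

[12] K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.

[13] K. Fukumizu, T. Suzuki, N. Isobe, K. Oko, M. Koyama. Flow matching achieves almost minimax optimal convergence. ICLR, 2025.

[14] Optimal rates for distribution learning with flow matching on compact domains. arXiv:2612.24225.

[15] C. Cai, G. Li. Minimax optimality of the probability flow ODE for diffusion models. arXiv:2503.09583.

[16] W. H. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Annals of Statistics 23, 1995.

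[17] L. Birgé, P. Massart. Minimum contrast estimators on sieves: Exponential bounds and rates of convergence. Bernoulli 4, 1998.

[18] K. Oleszkiewicz, K. Pietruska-Pałuba. Orlicz-space Hardy and Landau-Kolmogorov inequalities for Gaussian measures. arXiv:1111.4869.

[19] J. Negrea. Approximations and scaling limits of Markov chains with applications to MCMC and approximate inference. PhD thesis, University of Toronto, 2022.
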